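# THE RANDOMLY STARTED RAYLEIGH QUOTIENT ITERATION REACHES ANY FIXED ACCURACY IN O(log n) EXPECTED STEPS FOR EVERY HERMITIAN MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Rayleigh quotient iteration (RQI) converges from almost every start on a Hermitian matrix, but the classical theory does not say how many iterations it takes. In two dimensions, RQI has the dynamics of two-source FastICA, whose average error Douglas showed to fall by a factor of three per step. We develop his statistical approach into bounds for $n\times n$ matrices that need no assumption on eigenvalue gaps. Arithmetic is exact, the start is uniform on the sphere, and errors are measured relative to the diameter of the spectrum.

For every Hermitian matrix, some shift comes within $\varepsilon$ of an eigenvalue after $O(\log n\log(1/\varepsilon)+\log^3(1/\varepsilon))$ expected iterations. The residual of the iterate itself falls below $\varepsilon$ after at most $\varepsilon^{-O(1)}\log n$ expected iterations. The order $\log n$ is optimal. With one additional solve per iteration, an eigenpair with residual $\varepsilon$ is found in $O(\log^3(n/\varepsilon))$ expected iterations. For every normal matrix, the probability that no shift up to time $t$ lies within $\varepsilon$ of an eigenvalue is at most $(1/3)^t\exp O(t^{8/9}\log^4(nt/\varepsilon))$, and the constant $1/3$ is optimal.

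## 1. INTRODUCTION

The Rayleigh quotient iteration is a standard method for computing an eigenpair, and it underlies the shifted QR algorithm. For Hermitian matrices its local convergence is cubic [4]. Parlett and Kahan [5] described its global behavior for symmetric matrices, Parlett [6] treated normal matrices, and Batterson and Smillie [7] proved that the starts that fail on a symmetric matrix have measure zero.

These global results are qualitative. Banks, Garza-Vargas, and Srivastava [8] note that the convergence theorem for RQI comes without an effective bound. Bounds of order $\log(1/\varepsilon)$ are known for QR with other shifts, namely Wilkinson's shift for symmetric matrices [9] and a strategy with exceptional shifts for normal matrices [8]. Those rules break symmetry deliberately. The Rayleigh shift does not, and it can stall at a saddle point for arbitrarily long.

A way to quantify such stalls comes from blind source separation. Douglas [1] studied kurtosis-based FastICA for two sources with a random start. For equal kurtoses, the inter-channel interference obeys $ICI_{t+1}=ICI_t^3$. He computed its p.d.f. and derived the "(1/3)rd Rule"

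$$E\{ICI_t\}\approx (1/3)^t\times(\text{density of } ICI_0 \text{ at the saddle point}).\tag{1}$$

FastICA with more sources is treated in [2]. In [3], Douglas showed that the two-source recursion is also that of RQI in two dimensions.

This suggests a question: *does a random start make RQI fast on every Hermitian matrix, whatever its size and spectrum?* An asymptotic rule such as (1) for each fixed matrix would not settle it. In $n$ dimensions an orbit can pass many saddle points, and the density with which it reaches each one depends on its whole past. These densities must be bounded uniformly over all spectra. We prove the following:

1. An exact expression for the p.d.f. of the state for Hermitian matrices, which becomes an upper bound for normal matrices (Theorem 1).
2. For every Hermitian matrix, an expected $O(\log n\log(1/\varepsilon)+\log^3(1/\varepsilon))$ iterations until a shift is $\varepsilon$-close to an eigenvalue (Theorem 2), and at most $\varepsilon^{-O(1)}\log n$ until the residual is at most $\varepsilon$ (Theorem 3).
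3. For every normal matrix, a (1/3)rd Rule for the probability that no shift has yet been $\varepsilon$-close, which takes effect after a time polylogarithmic in $n/\varepsilon$ (Theorem 4).
4. An example showing that neither $\log n$ nor $1/3$ can be improved (Theorem 5).

We know of no published iteration bound for RQI that is uniform over Hermitian matrices.

Throughout, $\mathbf M$ is an $n\times n$ normal matrix that is not a multiple of $\mathbf I$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ may repeat, and we scale it so that $\max_{i,j}|\lambda_i-\lambda_j|=1$. The iteration, in exact arithmetic, is

$$\rho_t=\mathbf w_t^H\mathbf M\mathbf w_t,\qquad \mathbf w_{t+1}=\frac{(\mathbf M-\rho_t\mathbf I)^{-1}\mathbf w_t}{\|(\mathbf M-\rho_t\mathbf I)^{-1}\mathbf w_t\|}.\tag{2}$$

The start $\mathbf w_0$ is uniform on the complex unit sphere. If $\mathbf M$ is real symmetric, it may instead be uniform on the real sphere. The eigenvalue error and the residual are

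$$\eta_t=\min_i|\lambda_i-\rho_t|,\qquad \sigma_t=\|(\mathbf M-\rho_t\mathbf I)\mathbf w_t\|,$$

and they satisfy $\eta_t\le\sigma_t\le1$. For $0<\varepsilon\le1/4$, put $K=\log(1/\varepsilon)$ and

$$T_{\rm val}=\min\{t:\eta_t\le\varepsilon\},\qquad T_{\rm res}=\min\{t:\sigma_t\le\varepsilon\}.$$

The residual never increases. The error $\eta_t$ can increase, so $T_{\rm val}$ is only a first hitting time; Corollary 2.1 shows how to turn such a hit into a certified eigenpair. The letters $C,c$ denote positive absolute constants whose values may change from line to line.

## 2. A STATISTICAL DESCRIPTION OF THE ITERATION

Let $c_{i,t}$ be the coordinates of $\mathbf w_t$ in an orthonormal eigenbasis. As in [1, 7], we follow the weights $p_{i,t}=|c_{i,t}|^2$, which form a point $p_t$ of the open probability simplex. Write $\langle g\rangle_t=\sum_ip_{i,t}g_i$. Then $\rho_t=\langle\lambda\rangle_t$ and $\sigma_t^2=\langle|\lambda-\rho_t|^2\rangle_t$. The update (2) becomes $p_{t+1}=\Phi(p_t)$, where

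$$p_{i,t+1}=\frac{\beta_t^2\,p_{i,t}}{|\lambda_i-\rho_t|^2},\qquad \beta_t^{-2}=\langle|\lambda-\rho_t|^{-2}\rangle_t .\tag{3}$$

Put $\Delta_t=\rho_{t+1}-\rho_t$. Evaluating $\langle|\lambda-\rho_t|^2\rangle_{t+1}$ and applying Jensen's inequality gives the classical monotonicity of the residual [5, 6]:

$$\sigma_{t+1}^2+|\Delta_t|^2=\beta_t^2\le\sigma_t^2 .\tag{4}$$

Hence $\gamma_t=\log(\sigma_t/\sigma_{t+1})$ is nonnegative, and

$$\sigma_{t+1}\le\beta_t\le\sigma_t,\qquad |\Delta_t|^2\le2\gamma_t\sigma_t^2 .\tag{5}$$

Densities are taken with respect to Lebesgue measure $\nu$ in the coordinates $u_i=\log(p_i/p_n)$, $i<n$. For a positive vector $g$, let $g\star p$ be the vector $(g_ip_i)$ rescaled to sum to one. The map $p\mapsto g\star p$ is a translation in $u$, so it preserves $\nu$.

Distances are measured in Hilbert's projective metric

$$D(p,q)=\max_i\log(q_i/p_i)-\min_i\log(q_i/p_i).$$

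Since $p$ and $q$ both sum to one, $|\log(q_i/p_i)|\le D(p,q)$ for every $i$.

The initial weights have a Dirichlet distribution. Their density $f_0$ is proportional to $\prod_ip_i^{\alpha}$, with $\alpha=1/2$ for a real start and $\alpha=1$ for a complex one. Therefore

$$|\log f_0(p)-\log f_0(q)|\le nD(p,q).\tag{6}$$

Each weight satisfies the standard bound $P\{p_{i,0}\le x\}\le\sqrt{nx}$. Thus, for $0<\delta<1$,

$$P\Big\{\min_ip_{i,0}\ge\frac{\delta^2}{4n^3}\Big\}\ge1-\frac\delta2 .\tag{7}$$

## 3. THE P.D.F. OF THE WEIGHTS FOR NORMAL MATRICES

The map $\Phi$ is defined whenever the shift is not an eigenvalue, which excludes only a null set.

**Theorem 1:** *For normal $\mathbf M$, the map $\Phi$ is injective, and its Jacobian determinant in the coordinates $u$ is at least $3$. Almost surely the iteration is defined for all $t$. The density $f_t$ of $p_t$ vanishes off the range of $\Phi^t$ and satisfies*

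$$f_t(\Phi^tp)\le(1/3)^tf_0(p).\tag{8}$$

*For Hermitian $\mathbf M$, the determinant is exactly $3$ and equality holds in (8).*

*Proof:* Suppose that $\Phi(p)=q$ with shift $\rho$. Then $p=|\lambda-\rho|^2\star q$, and the statement that $p$ has mean $\rho$ reads

$$\sum_iq_i|\lambda_i-\rho|^2(\lambda_i-\rho)=0 .\tag{9}$$

This says that $\rho$ minimizes the strictly convex function $\sum_iq_i|\lambda_i-\rho|^4$. So $\rho$, and hence $p$, is unique. Conversely, $q$ has a preimage whenever the root of (9) is not an eigenvalue.

Writing $u'$ for the coordinates of $\Phi(p)$, differentiation gives

$$du_i'=du_i+2\,\mathrm{Re}\Big[\frac{d\rho}{\lambda_i-\rho}-\frac{d\rho}{\lambda_n-\rho}\Big],\qquad d\rho=\sum_{i<n}p_i(\lambda_i-\rho)\,du_i .$$

Use $\det(I+UV)=\det(I+VU)$ and $\sum_ip_i(\lambda_i-\rho)=0$. The determinant is then that of the real-linear map

$$z\mapsto2z+\omega\bar z\ \text{ on }\mathbb C,\qquad \omega=\sum_ip_i\frac{\lambda_i-\rho}{\overline{\lambda_i-\rho}} .$$

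It equals $4-|\omega|^2\ge3$, and $\omega=1$ for a real spectrum. In particular, preimages of null sets are null, so almost no orbit meets a point where $\Phi$ is undefined. The change of variables formula gives (8). ∎

*Implications:* For $n=2$ this is Theorem 1 of [1] in logarithmic coordinates. In the Hermitian case we use (8), with equality, as the pointwise definition of $f_t$. The regularity of $f_t$ then depends only on the stability of the iteration run *backward*.

## 4. THE DURATION OF A STALL FOR HERMITIAN MATRICES

In this section and the next, $\mathbf M$ is Hermitian. Let $\kappa$ be a sufficiently small absolute constant. The $O(\cdot)$ constants in Lemmas 1–3 do not depend on $\kappa$, and $\kappa$ is fixed after Lemma 3.

Step $s$ takes $p_s$ to $p_{s+1}$. We call steps $a,\dots,b-1$ a *stall* of length $b-a$ if

$$\gamma_a+\dots+\gamma_{b-1}\le\kappa^2 .$$

An eigenvalue is *inner* for this stall if $|\lambda_i-\rho_a|<\sigma_a/2$, and *outer* otherwise. We first show that the shift travels only a short distance in a stall, however long the stall lasts.

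**Lemma 1:** *In a stall, $\sum_{s=a}^{b-1}|\Delta_s|=O(\kappa\sigma_a)$. The weight of any eigenvalue within $0.6\,\sigma_a$ of $\rho_a$ at least doubles at each step of the stall.*

*Proof:* For this proof, rescale so that $\sigma_a=1$. Take $a\le s\le b-2$. Write $Y=\lambda-\rho_{s+1}$, and omit the index $s+1$ from $\sigma$, $\beta$, and $\langle\cdot\rangle$. By (3), $\langle(Y+\Delta_s)^3\rangle=\beta_s^2\langle\lambda-\rho_s\rangle_s=0$. Expanding this, and applying (3) once more, gives

$$\langle Y^3\rangle=-3\sigma^2\Delta_s-\Delta_s^3,\qquad \Delta_{s+1}=\beta^2\langle1/Y\rangle .\tag{10}$$

Since $\langle Y\rangle=0$,

$$\langle Y^3\rangle+\sigma^4\langle1/Y\rangle=\big\langle(Y^2-\sigma^2)(Y-\sigma^2/Y)\big\rangle .\tag{11}$$

The second factor on the right has mean square $\sigma^2(\sigma^2/\beta^2-1)=O(\gamma_{s+1})$. The first has mean square $\mathrm{Var}(Y^2)$. This is $O(\gamma_s)$, because $Y^2=(Y+\Delta_s)^2-2\Delta_sY-\Delta_s^2$ and

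$$\mathrm{Var}\big((Y+\Delta_s)^2\big)=\beta_s^2\sigma_s^2-\beta_s^4=O(\gamma_s),\qquad \mathrm{Var}(2\Delta_sY)=O(\gamma_s).$$

Apply the Cauchy–Schwarz inequality to (11) and substitute (10). With (5), we obtain

$$\Delta_{s+1}=3\Delta_s+O(\gamma_s+\gamma_{s+1}).\tag{12}$$

Let $V=\sum_{s=a}^{b-1}|\Delta_s|$. Summing (12) in absolute value gives $3(V-|\Delta_{b-1}|)\le V+O(\kappa^2)$. Since $|\Delta_{b-1}|\le\sqrt2\,\kappa$, it follows that $V=O(\kappa)$.

For the second claim, the multiplier in (3) is now at least $(0.99/0.61)^2>2$. ∎

Next, we show that the states that stall for a long time form a thin set in one fixed direction.

**Lemma 2:** *Let $p$ have residual $\sigma$, and let $\tilde p=e^{\theta\lambda}\star p$ with $0<\theta\le\kappa$. If both states begin stalls of length $L$, then $\theta\sigma\le C2^{-L/2}$.*

*Proof:* Start both orbits at time $0$, and put $\zeta=2^{-L/2}$. We may assume that $\zeta$ is small and that $\theta\sigma/\zeta$ exceeds a large constant, since otherwise there is nothing to prove.

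As $D(p,\tilde p)=\theta$, the initial shifts differ by $O(\kappa\sigma)$, and so do the initial residuals. By Lemma 1, all shifts of both stalls lie within $O(\kappa\sigma)$ of $\rho_0$. Define inner and outer using $p$. Inner weights at least double at each step of both orbits, so their total in either orbit is at most $\zeta$ at times $k\le L/2$.

Put $d_k=\tilde\rho_k-\rho_k$ and $S_k=\sum_{r<k}d_r$. We prove by induction that

$$d_k\ge\theta\sigma^2/4+S_k,\qquad 0\le k\le L/2 .\tag{13}$$

Assume this for all smaller indices. Then the earlier $d_r$ are positive. Also $S_k=O(\kappa\sigma)$, because $S_k\le2d_{k-1}$ when $k\ge1$. On the outer eigenvalues, (3) gives $\tilde p_k=p_ke^{\varphi}/Z$ for a constant $Z$, where

$$\varphi(\lambda)=\theta(\lambda-\rho_k)+2\sum_{r<k}\int_{\rho_r}^{\tilde\rho_r}\frac{dy}{\lambda-y}.$$

There $\varphi=O(\kappa)$, so $Z=1+O(\kappa+\zeta)$. Moreover,

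$$(\lambda-\rho_k)\varphi(\lambda)\ge\theta(\lambda-\rho_k)^2+(2-O(\kappa))S_k\ge0 .$$

Now use $\langle\lambda-\rho_k\rangle_k=0$, the bound on the inner weights, and $(e^\varphi-1)/\varphi=1+O(\kappa)$:

$$d_k=\frac1Z\sum_{i\ {\rm outer}}p_{i,k}(\lambda_i-\rho_k)(e^{\varphi(\lambda_i)}-1)+O(\zeta\sigma)\ \ge\ \frac{\theta\sigma^2}2+S_k-O(\zeta\sigma).$$

This proves (13). It follows that $2^k\theta\sigma^2/4\le d_k\le\sigma$. Taking $k=\lfloor L/2\rfloor$ finishes the proof. ∎

A stall thus amplifies perturbations exponentially. Run backward, it amplifies them only polynomially.

Define a *piece* to be a nonempty stall or an arbitrary single step. If a piece has length $L$ and $\eta$ is the least $\eta_s$ over its steps, its *factor* is $G=C_1L^2/\eta^4$, where $C_1$ is a large absolute constant.

**Lemma 3:** *Let steps $a,\dots,b-1$ form a piece with factor $G$. If $x=D(\tilde p_b,p_b)\le1/G$, then $\tilde p_b=\Phi^{b-a}(\tilde p_a)$ for a state with $D(\tilde p_a,p_a)\le Gx$.*

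*Proof:* Consider one step $s$ first. Write $\tilde p_{s+1}=e^{g}p_{s+1}$ and $q=e^{\tau g}\star p_{s+1}$ for $0\le\tau\le1$. The root of (9) satisfies

$$\Big|\frac{d\rho}{d\tau}\Big|=\frac{|\sum_iq_ig_i(\lambda_i-\rho)^3|}{3\sum_iq_i(\lambda_i-\rho)^2}\le\max_i|g_i| .$$

Hence

$$|\tilde\rho_s-\rho_s|\le D(\tilde p_{s+1},p_{s+1}).\tag{14}$$

If the right side is at most $\eta/2$, the preimage $\tilde p_s$ exists, and

$$D(\tilde p_s,p_s)\le D(\tilde p_{s+1},p_{s+1})+8|\tilde\rho_s-\rho_s|/\eta .\tag{15}$$

This settles the case of a single step.

For a stall, write $\tilde p_b=e^gp_b$ with $|g_i|\le x$. Put $d_r=\tilde\rho_r-\rho_r$ and $S_s=\sum_{r=s}^{b-1}d_r$, so that $S_b=0$. We show by downward induction that $\tilde p_s$ exists and $|S_s|\le x$.

Assume this for all indices above $s$. Then $|d_r|\le2x$ for $r>s$. By (14) and (15), $\tilde p_s$ exists and $d_s=O(Lx/\eta)$. Put $y=Lx/\eta^2$, and note that $y^2\le x/C_1$. Up to a constant multiple, the ratio $\tilde p_s/p_s$ equals

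$$e^g\prod_{r=s}^{b-1}\Big(1-\frac{d_r}{\lambda-\rho_r}\Big)^2=1+g-2H+O(y^2),\qquad H=\sum_{r=s}^{b-1}\frac{d_r}{\lambda-\rho_r}.$$

Because $\tilde p_s$ has mean $\rho_s+d_s$,

$$d_s=\langle(\lambda-\rho_s)(g-2H)\rangle_s+O(y^2).\tag{16}$$

Summation by parts gives

$$H=\frac{S_s}{\lambda-\rho_s}+\sum_{r=s}^{b-2}\frac{S_{r+1}\Delta_r}{(\lambda-\rho_r)(\lambda-\rho_{r+1})}.\tag{17}$$

For $s\le r\le b-2$ we have

$$\Big\langle\frac{|\lambda-\rho_s|}{|\lambda-\rho_r||\lambda-\rho_{r+1}|}\Big\rangle_s=O(1/\sigma_a).\tag{18}$$

For outer eigenvalues this bound holds pointwise. For inner ones, Lemma 1 gives $p_{i,s}\le\sqrt{p_{i,r}p_{i,r+1}}$. By Cauchy–Schwarz, they contribute at most $\sigma_a/(\beta_r\beta_{r+1})=O(1/\sigma_a)$.

Insert (17) and $d_s=S_s-S_{s+1}$ into (16). By (18) and Lemma 1,

$$3S_s=S_{s+1}+\langle(\lambda-\rho_s)g\rangle_s+O(\kappa x)+O(x/C_1).$$

The first two terms on the right each have modulus at most $x$. So $|S_s|\le x$ for small $\kappa$ and large $C_1$, which completes the induction. Finally, (15) gives $D(\tilde p_a,p_a)\le17Lx/\eta\le Gx$. ∎

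**Lemma 4:** *Fix integers $a,L\ge0$ and a number $G\ge1$. Let $\mathcal E$ be the event that*

- *$\sigma_a>\varepsilon$;*
- *steps $0,\dots,a-1$ can be divided into pieces whose factors have product at most $G$; and*
- *a stall of length $L$ begins at time $a$.*

*Then*

$$P(\mathcal E)\le CnG\,2^{-L/2}/\varepsilon .\tag{19}$$

*Proof:* Since $\Phi$ is injective, we may regard $\mathcal E$ as a set of states $p_a$. Put $\theta_0=\kappa/(nG)$. Take $p_a\in\mathcal E$ and $|\theta|\le\theta_0$. Applying Lemma 3 to each piece in turn shows that $e^{\theta\lambda}\star p_a$ comes from an initial state within distance $1/n$ of $p_0$. By (6) and the equality in (8),

$$f_a(p_a)\le e\cdot f_a(e^{\theta\lambda}\star p_a).\tag{20}$$

The curves $\theta\mapsto e^{\theta\lambda}\star p$ are parallel lines in the coordinates $u$. Cut each line into intervals of $\theta$-length $\theta_0$. By Lemma 2, the part of $\mathcal E$ in one interval has length at most $C2^{-L/2}/\varepsilon$. By (20), the density on that part is at most $e$ times its average over the interval.

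So $\mathcal E$ carries at most a fraction $C2^{-L/2}/(\varepsilon\theta_0)$ of the integral of $f_a$ over each interval. Fubini's theorem gives (19). ∎

*Implications:* The quantity $nG/\varepsilon$ plays the role of the density at the saddle point in (1). The lengths of earlier stalls enter it only through polynomial factors.

## 5. THE AVERAGE NUMBER OF ITERATIONS FOR HERMITIAN MATRICES

Divide an orbit into *stages*. Stage $j$ begins at time $a_j$, with $a_0=0$. It consists of the longest stall beginning at $a_j$, which may be empty, followed by one more step. If the stall never ends, set $a_{j+1}=\infty$.

Each completed stage consists of at most two pieces, and it multiplies the residual by less than $e^{-\kappa^2}$. Hence at most

$$J=\lceil K/\kappa^2\rceil$$

stages begin with a residual above $\varepsilon$.

**Theorem 2:** *For every Hermitian $\mathbf M$, $0<\varepsilon\le1/4$, and $0<\delta<1$, with probability at least $1-\delta$,*

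$$T_{\rm val}\le C\big[\log(1/\varepsilon)\log(n/\delta)+\log^3(1/\varepsilon)\big].\tag{21}$$

*In particular, $E\{T_{\rm val}\}=O(\log n\log(1/\varepsilon)+\log^3(1/\varepsilon))$.*

*Proof:* Suppose that $T_{\rm val}>t\ge1$. Then $\sigma_s\ge\eta_s>\varepsilon$ for all $s\le t$, so at most $J$ stages cover steps $0,\dots,t$. One of them begins, at some time $a\le t$, with a stall of length at least $\lfloor t/J\rfloor$.

The steps before $a$ form at most $2J$ pieces, each with factor at most $C_1t^2/\varepsilon^4$. Summing (19) over $a$ gives

$$\log P\{T_{\rm val}>t\}\le\log n+CK(K+\log t)-ct/K .$$

Let $t$ be a sufficiently large constant multiple of $K\log(n/\delta)+K^3$. Then $K^2\log t\le t^{2/3}\log t$ is a small fraction of $t$, and the right side is at most $\log\delta$. This proves (21). Integrating the tail bound gives the expectation. ∎

*Corollary 2.1: Let $\mathbf M$ be Hermitian. At each iteration, also compute $\mathbf z_t=(\mathbf M-\rho_t\mathbf I)^{-1}\mathbf w_0$, and stop when $\|\mathbf z_t\|\ge1/\varepsilon$. The pair $(\rho_t,\mathbf z_t/\|\mathbf z_t\|)$ then has residual at most $\varepsilon$. With probability at least $1-\delta$, this happens within $C\log^3(n/(\varepsilon\delta))$ iterations. The expected number of iterations is $O(\log^3(n/\varepsilon))$.*

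*Proof:* The residual of the pair is $1/\|\mathbf z_t\|\le\eta_t/\min_i\sqrt{p_{i,0}}$. Combine (7) with Theorem 2 at accuracy $\varepsilon\delta/(2n^{3/2})$ and failure probability $\delta/2$, and integrate the tail bound. ∎

The extra solve reuses the factorization of $\mathbf M-\rho_t\mathbf I$ and does not change the sequence (2). Without it, a shift can pass close to an eigenvalue whose weight has become too small to affect the iterate. The next theorem bounds the delay that this can cause.

**Theorem 3:** *For every Hermitian $\mathbf M$, $0<\varepsilon\le1/4$, and $0<\delta<1$, with probability at least $1-\delta$,*

$$T_{\rm res}\le\varepsilon^{-C}\log(n/\delta).\tag{22}$$

*In particular, $E\{T_{\rm res}\}\le\varepsilon^{-C}\log n$.*

*Proof:* Put $\Lambda=\lceil\log(n/(\varepsilon\delta))\rceil$ and work on the event in (7).

By Lemma 1 and (4), the shift travels a total distance of at most $2\sigma_{a_j}$ during stage $j$. These bounds decrease geometrically, and $\sigma_s\ge e^{-\kappa^2}\sigma_{a_j}$ for $a_j\le s<a_{j+1}$. Therefore

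$$|\rho_{s'}-\rho_s|\le C\sigma_s\qquad\text{for all }s'\ge s.\tag{23}$$

We claim that, if $\sigma_{a_{j+1}}>\varepsilon$, then

$$\log(1/\eta_r)\le C(\Lambda+a_j)\qquad\text{for }a_j\le r<a_{j+1}.\tag{24}$$

Eigenvalues that are outer for the stall of stage $j$ lie at distance at least $\varepsilon/4$ from $\rho_r$. Let $\lambda_i$ be inner. By (23), $|\lambda_i-\rho_s|\le C\sigma_s$ for $s<a_j$. Lemma 1, (3), and (5) give

$$p_{i,r}\ge p_{i,a_j}\ge p_{i,0}\prod_{s<a_j}\Big(\frac{\sigma_{s+1}}{C\sigma_s}\Big)^2\ge p_{i,0}\,\varepsilon^2C^{-2a_j}.$$

Since $p_{i,r+1}\le1$, we also have $|\lambda_i-\rho_r|^2\ge\beta_r^2p_{i,r}\ge\varepsilon^2p_{i,r}$. This proves (24).

Now set $A_j=Q^j\Lambda$, where the integer $Q\ge3$ is chosen below. Let $\mathcal B_j$ be the event that the bound in (7) holds and

$$\sigma_{a_j}>\varepsilon,\qquad a_l\le A_l\ \text{ for all } l\le j,\qquad a_{j+1}>A_{j+1}.$$

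On $\mathcal B_j$, (24) shows that the factors of the pieces before $a_j$ have product at most $\exp(C\sum_{l\le j}A_l)\le\exp(2CA_j)$. Here $C$ does not depend on $Q$. Also, a stall of length $(Q-2)A_j$ begins at $a_j$. Summing (19) over the possible values of $a_j$ gives

$$P(\mathcal B_j)\le e^{CA_j}\,2^{-(Q-2)A_j/2}\le e^{-2A_j}$$

for a large absolute constant $Q$. These probabilities sum to at most $\delta/2$.

If no $\mathcal B_j$ occurs, induction gives $a_j\le A_j$ up to and including the first $j$ with $\sigma_{a_j}\le\varepsilon$. That index is at most $J$. Thus $T_{\rm res}\le Q^J\Lambda\le\varepsilon^{-C}\log(n/\delta)$. Integrating the tail bound gives the expectation. ∎

*Implications:* At any fixed accuracy, RQI with its usual residual test needs $O(\log n)$ iterations on average, however the eigenvalues cluster.

## 6. A UNIFORM (1/3)RD RULE FOR NORMAL MATRICES

For a complex spectrum, an orbit can stall with its weight spread around a circle, and the proof of Lemma 1 no longer applies. We use a second argument, which also recovers the constant $1/3$. It compares volume growth with the number of distinguishable orbits, an idea familiar from smooth dynamics [10].

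**Theorem 4:** *For every normal $\mathbf M$, $0<\varepsilon\le1/4$, and integer $t\ge1$,*

$$P\{T_{\rm val}>t\}\le\Big(\frac13\Big)^t\exp\Big(C\,t^{8/9}\log^4\frac{nt}{\varepsilon}\Big).\tag{25}$$

*Proof:* We assign to each orbit with $T_{\rm val}>t$ a short record that nearly determines its shifts. We then show that each record has probability at most $e\cdot3^{-t}$. Put

$$\Lambda=\log\frac{nt}\varepsilon,\quad B=\lceil t^{1/9}\rceil,\quad h=\frac{c_1}{B^2},\quad N=\lceil C_2\Lambda\rceil,\quad R=\Big\lceil\frac Nh\Big\rceil,\quad\zeta=e^{-N},$$

where $c_1$ is a small and $C_2$ a large absolute constant. All rounding below is to fixed grids.

*Step 1: good blocks.* Cut steps $0,\dots,t-1$ into blocks $[a,b)$ of length $B$ and a remainder. Call a block *good* if its window $[a-R,b+R]$ lies in $[0,t]$ and

$$\sum_{r=a-R}^{b+R-1}\gamma_r\le c_2h^2/R,$$

where $c_2$ is a small absolute constant. We have $\sum_{r<t}\gamma_r\le K$, and each step lies in $O(R/B)$ windows. So the number of steps outside good blocks is

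$$O(KR^2/h^2)=O(\Lambda^3B^8).\tag{26}$$

For a good block, let $\hat\rho$ and $\hat\sigma$ be $\rho_b$ and $\sigma_b$ rounded to within $h\varepsilon/200$. Put $\xi=(\lambda-\hat\rho)/\hat\sigma$ and $d_r=(\rho_r-\hat\rho)/\hat\sigma$. By (5) and Cauchy–Schwarz, every step $r$ of the window satisfies

$$|d_r|\le h/50,\qquad|\beta_r/\hat\sigma-1|\le h/50 .$$

At each such step, weights with $|\xi|<e^{-h}$ are multiplied by at least $e^h$. Weights with $|\xi|>e^h$ are multiplied by at most $e^{-h}$. So at all times in $[a,b]$, the total weight outside the annulus $e^{-h}\le|\xi|\le e^h$ is at most $2\zeta$.

Let $m$ be the measure in the $\xi$-plane given by the weights $p_b$, restricted to this annulus. On the annulus write $\xi=e^{hx}z$, with $-1\le x\le1$ and $|z|=1$.

*Step 2: the record.* The record of an orbit consists of:

- the list of good blocks;
- each shift $\rho_s$, $s<t$, outside the good blocks, rounded to within $\varepsilon/(20nt)$;
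- for each good block, the numbers $\hat\rho,\hat\sigma$ and the moments $\int x^jz^l\,dm$ for $0\le j\le N$ and $|l|\le N$, with the moments rounded to within $\zeta$.

By (26), the logarithm of the number of possible records is

$$O(\Lambda^4B^8+\Lambda^3t/B)=O(t^{8/9}\Lambda^4).\tag{27}$$

*Step 3: the record nearly determines the shifts.* We claim that two orbits with the same record satisfy

$$|\tilde\rho_s-\rho_s|\le\varepsilon/(10nt)\qquad\text{for all }s<t.\tag{28}$$

Only good blocks need an argument. For any $d=(d_a,\dots,d_{b-1})$ with all $|d_r|\le h/50$, define

$$F_k(d;m)=\int(\xi-d_k)\prod_{r=k}^{b-1}|\xi-d_r|^2\,dm,\qquad a\le k<b .$$

For the orbit's own shifts, (3) gives $p_k=p_b\prod_{r=k}^{b-1}|\lambda-\rho_r|^2/\beta_r^2$. This state has mean $\rho_k$, and its weight off the annulus is at most $2\zeta$. Since $|\xi-d_k|\le2/\varepsilon$ at every eigenvalue, $F_k(d;m)=O(\zeta/\varepsilon)$. Likewise $F_k(\tilde d;\tilde m)=O(\zeta/\varepsilon)$ for the second orbit.

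Substituting $\bar\xi=e^{hx}/z$ makes the integrand holomorphic in $(x,z)$. On the region $|x|\le e$, $1/e\le|z|\le e$, each factor of the product is $1+O(h)$, so the integrand is $O(1)$. By Cauchy's estimates, its coefficient of $x^jz^l$ is $O(e^{-j-|l|})$. The recorded moments therefore give $F_k(\tilde d;m)-F_k(\tilde d;\tilde m)=O(\zeta)$. Consequently,

$$\|F(d;m)-F(\tilde d;m)\|_2=O(\sqrt B\,\zeta/\varepsilon).\tag{29}$$

The derivative of $F_k(\cdot\,;m)$ in a direction $v\in\mathbb C^B$ is

$$\dot F_k=-\int\Big(v_k+2z\sum_{r\ge k}y_r\Big)dm+O(Bh)\sum_r|v_r|,\qquad y_r=\mathrm{Re}(\bar zv_r).$$

We have $2\sum_{k\le r}y_ky_r=(\sum_r y_r)^2+\sum_r y_r^2\ge0$. Hence, for small $c_1$,

$$-\mathrm{Re}\sum_k\bar v_k\dot F_k\ge\big(1-2\zeta-O(B^2h)\big)\|v\|_2^2\ge\tfrac12\|v\|_2^2 .$$

Integrate along the segment from $d$ to $\tilde d$ and use (29). This gives $\|d-\tilde d\|_2=O(\sqrt B\,\zeta/\varepsilon)$, which implies (28) when $C_2$ is large.

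*Step 4: the probability of one record.* Fix one orbit with a given record, and put $g_i=\prod_{s<t}|\lambda_i-\rho_s|^2$. Its shifts are more than $\varepsilon$ from the spectrum. By (28), every orbit with the same record satisfies $D(\tilde p_0,\,g\star\tilde p_t)\le1/n$. By (6), (8), and the translation invariance of $\nu$, the record has probability at most

$$e\cdot3^{-t}\int f_0(g\star q)\,d\nu(q)=e\cdot3^{-t}.$$

Together with (27), this proves (25). ∎

The two-source recursion of [1] supplies the matching lower bound.

**Theorem 5:** *Let $n$ be even, and let $\mathbf M$ be Hermitian with eigenvalues $0$ and $1$, each of multiplicity $n/2$. For $0<\varepsilon\le1/4$ and every integer $t\ge0$,*

$$P\{T_{\rm res}>t\}\ge P\{T_{\rm val}>t\}\ge c\min\{1,\sqrt n\,(1/3)^t\}.\tag{30}$$

*In particular, both stopping times have expectation at least $c\log n$.*

*Proof:* The total weight on the eigenvalue $1$ equals $\rho_t$. By (3), $\ell_t=\log(\rho_t/(1-\rho_t))$ satisfies $\ell_{t+1}=3\ell_t$. If $|\ell_0|\le3^{-t}$, then $\eta_s\ge1/(1+e)>1/4$ for all $s\le t$.

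The variable $\rho_0$ has the Beta$(k,k)$ distribution with $k=\alpha n/2$. By Stirling's formula and $\cosh y\le e^{y^2/2}$, the density of $\ell_0$ satisfies

$$\frac{\Gamma(2k)}{\Gamma(k)^2}\big(2\cosh(\ell/2)\big)^{-2k}\ge c\sqrt k\,e^{-k\ell^2/4}.$$

Integrating over $|\ell|\le\min\{3^{-t},k^{-1/2}\}$ gives (30). Summing over $t$ bounds the expectations. ∎

*Implications:*

1. For fixed $\varepsilon$, the order $\log n$ in Theorems 2 and 3 is optimal. The delay in Theorem 5 arises because a random vector in high dimension splits its weight almost evenly between the two eigenspaces.
2. Theorem 4 gives $P\{T_{\rm val}>t\}\le2^{-t}$ for all normal matrices once $t\ge C\log^{36}(n/\varepsilon)$. We have not tried to optimize this exponent. Any base above $1/3$ can replace $1/2$ if $C$ is allowed to depend on that base. By Theorem 5, no base below $1/3$ can.
3. The hypothesis of normality cannot simply be dropped for real starts, since RQI fails on open sets of starts for some real nonsymmetric matrices [11].

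## 7. CONCLUSIONS

The factor $1/3$ in the two-source analysis of [1] is the reciprocal of a Jacobian that equals $3$ for Hermitian RQI in every dimension. Combining this fact with the backward stability of stalls gives iteration bounds that hold for all Hermitian spectra. From a uniform random start, any fixed accuracy is reached in $O(\log n)$ expected iterations, and this order is optimal. For all normal matrices, the probability of not yet having met an approximate eigenvalue is bounded by a (1/3)rd Rule after a polylogarithmic transient.

The dependence on $\varepsilon$ is not settled. Our bounds are polylogarithmic in $1/\varepsilon$ for the eigenvalue and for the eigenpair of Corollary 2.1, but only polynomial for the residual of $\mathbf w_t$ itself. Whether $E\{T_{\rm res}\}$ is polylogarithmic in $n/\varepsilon$ for every Hermitian matrix remains open.
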